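# Large Margin Training of Hidden Markov Models without Looking at the Alignments

Claude

*Autonomous unpublished manuscript*

## Abstract

A large margin HMM with partially observed states can be trained in two ways. One may align the training data and solve a convex problem, or one may hand the non-convex risk to a black-box optimizer, as Do and Artières proposed. We ask whether the second approach can guarantee a model that the first cannot improve by more than $\epsilon$. With $n$ parameters, a deterministic black-box method needs $2^{\Omega(n)}$ queries for this, even when all its cutting planes agree with a convex function. A randomized method achieves it, in expectation, with $\tilde O(n/\epsilon^2)$ values of the risk. Its guarantee holds for each way of writing the risk as a difference of convex functions, although it is told none of them. The reason is that the retraining map has non-negative divergence. We also prove that a polynomial dependence on $n$ is unavoidable, and that no polynomial black-box method can withstand two rounds of retraining.

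## 1. Introduction

Training data for speech and handwriting recognition come with transcriptions but without state sequences. The large margin risk of a Continuous Density HMM (CDHMM) is then the difference of two Viterbi scores. One comes from decoding, and the other from a forced alignment with the transcription.

Sha and Saul (2007) fix the forced alignments of an existing model and solve the remaining convex problem. Repeating this step gives the concave-convex procedure (Yuille & Rangarajan, 2003; Yu & Joachims, 2009). Do and Artières (2009; 2012) instead subtract the two scores and pass the result to a bundle method, which never sees an alignment. In their experiments this did better than convex training from maximum likelihood alignments, most clearly for multi-state models.

Their comparison suggests a second one. Take the model returned by the black-box optimizer, align the data with it, and apply the convex method. *Can the optimizer guarantee that this retraining gains almost nothing?* The gain depends on the two scores separately, while the optimizer observes only their difference. So it is not clear that anything short of global minimization will do.

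Let $n$ be the number of parameters, $G$ a Lipschitz constant, $\lambda$ the regularization weight, $\epsilon$ the tolerated gain, and $\kappa=G^2/(\lambda\epsilon)$. With separate access to the two scores, $O(\kappa^2)$ deterministic queries suffice in any dimension. With access to the risk alone, we prove the following.

- A randomized method makes the expected gain at most $\epsilon$ with $O(n\kappa^2\log(n\kappa))$ values of the risk (Theorem 3.1).
- Every deterministic method needs $2^{\Omega(n)}$ queries, already for constant $\kappa$ (Theorem 4.1).
- Every randomized method, even with subgradients, needs $\Omega(n^{1/8})$ queries at some $\kappa=O(\log n)$ (Theorem 4.2).
- Controlling the gain of a second exact retraining takes $2^{\Omega(n)}$ queries, even with randomization (Theorem 4.3).

Section 2 states the problem and relates it to known guarantees. Section 3 gives the algorithm and its analysis. Section 4 proves the lower bounds.

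## 2. Large Margin Learning and Realignment

### 2.1. The realignment gap

Consider training pairs $(\mathbf x^i,\mathbf y^i)$, hidden paths $\mathbf z$, a label loss $\Delta$, and path scores $g$ that are affine in $w\in\mathbb R^n$. The objective is

$$f(w)=\tfrac\lambda2\|w\|^2+R(w),\qquad R=P-Q,$$

$$P(w)=\sum_i\max_{\mathbf y,\mathbf z}\big[g(\mathbf x^i,\mathbf y,\mathbf z,w)+\Delta(\mathbf y^i,\mathbf y)\big],\qquad Q(w)=\sum_i\max_{\mathbf z}g(\mathbf x^i,\mathbf y^i,\mathbf z,w).$$

Both $P$ and $Q$ are convex, and the soft-max risk has a similar decomposition. Forced alignment at $w$ yields a subgradient $q(w)\in\partial Q(w)$. Retraining with these alignments minimizes

$$f_w(u)=\tfrac\lambda2\|u\|^2+P(u)-Q(w)-\langle q(w),u-w\rangle .$$

This is a strongly convex upper bound on $f$, with $f_w(w)=f(w)$. We define the *retraining map* and the *realignment gap* by

$$T(w)=\operatorname*{argmin}_u f_w(u),\qquad \Gamma(w)=f(w)-f_w(T(w)).$$

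A *black-box method* queries points $w$ and learns only local information on $R$, such as its value and a subgradient. Formally, two risks that agree near $w$ give the same answer at $w$.

### 2.2. Application to CDHMMs

In our hard instances, $P\ge Q$ are maxima of finitely many affine functions. Every such pair comes from a CDHMM with two labels, one training sequence, and one tied Gaussian mean $w$.

To see this, write the affine pieces as $\langle x_t,w\rangle+b_t$ for $t=1,\dots,m$. Give label $y=0$ to the pieces of $Q$ and $y=1$ to those of $P$. The training sequence is $(x_1,\dots,x_m)$, with label $0$. For each piece $t$, the model of its label $y$ has a left-right chain of $m$ states, with prior probability proportional to $e^{b_t-y}$. State $t$ of this chain emits $\mathcal N(w,I)$, and the other states emit $\mathcal N(0,I)$.

The chain has log-likelihood $\langle x_t,w\rangle+b_t-y$, up to a term common to all chains. That term cancels from both training objectives. With the 0/1 label loss, these objectives are exactly $f$ and $f_w$.

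### 2.3. Known guarantees for the training problem

The quantity $\Gamma$ is a standard measure of convergence for the concave-convex procedure (Abbaszadehpeivasti et al., 2021; Yurtsever & Sra, 2022). Suppose $P$, $Q$ and $R$ are $G$-Lipschitz. Since $f(0)-\min f\le G^2/(2\lambda)$, at most $\kappa$ retrainings from the origin can each gain $\epsilon/2$. Each is solved to accuracy $\epsilon/2$ with $O(\kappa)$ cutting planes (Teo et al., 2007). This gives the $O(\kappa^2)$ bound above, but it requires $q(w)$.

Black-box guarantees concern other quantities. Do and Artières (2009) bound the gap between the best observed value and the minimum of their cutting plane model. Later work bounds the norm of a convex combination of nearby gradients, which is called Goldstein stationarity (Zhang et al., 2020). This does not control $\Gamma$. For $\lambda=1$, $P=0$ and $Q=|w|$, points close to the origin are Goldstein stationary and have $\Gamma$ close to $1/2$. For weakly convex risks the optimal rate is known (Davis & Drusvyatskiy, 2019; Li & Pan, 2026), but there $Q$ is a known quadratic.

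Deterministic Goldstein stationarity has exponential complexity for general Lipschitz functions (Kornowski, 2026; Ding & Yuan, 2026). On our class, however, it has dimension-free deterministic complexity (Kong & Lewis, 2022). Those lower bounds therefore do not apply here.

## 3. A Randomized Black-Box Algorithm

In this section $R$ is any $G$-Lipschitz function. Rescaling $w$ by $G/\lambda$ and $f$ by $G^2/\lambda$, we assume $\lambda=G=1$, so that $\epsilon=1/\kappa$. We also assume $R(0)=0$. Then $\min f\ge-1/2$. For any finite convex functions $P,Q$ with $R=P-Q$, it follows that

$$\tfrac12\|w-T(w)\|^2\le\Gamma(w)\le f(w)-\min f\le\tfrac12(\|w\|+1)^2. \tag{1}$$

We run the proximal sampler (Lee et al., 2021) on $\pi\propto e^{-\beta f}$, without waiting for it to mix. Let $\Pi$ be the joint law of $w\sim\pi$ and $y\sim\mathcal N(w,\sigma^2I)$. The *ideal chain* draws $y_t\sim\mathcal N(w_t,\sigma^2I)$ and then $w_{t+1}\sim\Pi(\cdot\mid y_t)$. Algorithm 2 approximates the second step by the rejection rule of Fan et al. (2023), which builds on Gopi et al. (2022). These sampling steps are known. What is new is the guarantee on their output.

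**Algorithm 1** Black-Box Training

1. Set $\beta=4n/\epsilon$, $\ \ell=24\ln(30n/\epsilon)$, $\ \sigma^2=1/(\beta^2\ell)$, $\ J=\lceil32n\ell/\epsilon^2\rceil$.
2. Draw $w_0\sim\mathcal N(0,I/(2\beta))$.
3. For $t=0,\dots,J-1$, draw $y_t\sim\mathcal N(w_t,\sigma^2I)$ and set $w_{t+1}=\mathrm{Resample}(y_t)$.
4. Pick $t$ uniformly in $\{1,\dots,J\}$. Return $w_t$ if $\|w_t\|\le5$, and $0$ otherwise.

**Algorithm 2** Resample$(y)$

1. Draw $u,u'$ independently from $\mathcal N\big(\frac{y}{1+\beta\sigma^2},\frac{\sigma^2}{1+\beta\sigma^2}I\big)$.
2. Set $D=\beta(R(u')-R(u))$.
3. With probability $\min(1,e^{D-1})$ return $u$. Otherwise go to line 1.

### Convergence Analysis

For a law $\mu=h\pi$, the relative Fisher information is $\mathrm{FI}(\mu)=\mathbb E_\mu\|\nabla\log h\|^2$. Balasubramanian et al. (2022) proposed it as a measure of stationarity for samplers. Lemma 3.1 recalls that the chain makes it small. Lemmas 3.2 and 3.3 show that it controls the realignment gap, and Theorem 3.1 combines the two facts.

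Chewi and Wibisono (2026) prove the inequality of Lemma 3.1 for smooth $f$. We include a proof because our $f$ is not smooth.

**Lemma 3.1.** *Let $\mu_t=h_t\pi$ be the law of $w_t$ in the ideal chain. If $0<h_t\le B$, then $h_{t+1}$ is smooth, $0<h_{t+1}\le B$, and*
$$\tfrac{\sigma^2}{2}\,\mathrm{FI}(\mu_{t+1})\le \mathrm{KL}(\mu_t\|\pi)-\mathrm{KL}(\mu_{t+1}\|\pi).$$

*Proof.* The pair $(w_{t+1},y_t)$ has density $r(y)=\mathbb E_\Pi[h_t(w)\mid y]\in(0,B]$ with respect to $\Pi$. Hence $h_{t+1}$ is the convolution of $r$ with $\mathcal N(0,\sigma^2I)$. Differentiating gives
$$\nabla\log h_{t+1}(w)=(m(w)-w)/\sigma^2,\qquad m(w)=\mathbb E[y_t\mid w_{t+1}=w].$$

By Jensen's inequality, the divergence of the pair from $\Pi$ is at most $\mathrm{KL}(\mu_t\|\pi)$. By the chain rule, it equals $\mathrm{KL}(\mu_{t+1}\|\pi)$ plus the expected divergence of the conditional law of $y_t$ from $\mathcal N(w_{t+1},\sigma^2I)$. A law with mean $m$ has divergence at least $\|m-w\|^2/(2\sigma^2)$ from $\mathcal N(w,\sigma^2I)$, which gives the claim. □

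The map $T$ need not be continuous or monotone. It is, however, the composition of two gradients of convex functions, and this fixes the sign of its divergence.

**Lemma 3.2.** *For every compactly supported Lipschitz function $\psi\ge0$, we have $\int\langle\nabla\psi,T\rangle\,dw\le0$.*

*Proof.* Let $H$ be the convex conjugate of $\frac12\|\cdot\|^2+P$. Its gradient is 1-Lipschitz, and $T=\nabla H\circ\nabla Q$ almost everywhere. Let $H_s,Q_s$ be mollifications at scale $s$. They are smooth and convex, so $T_s=\nabla H_s\circ\nabla Q_s$ satisfies
$$\operatorname{div}T_s=\operatorname{tr}\big(\nabla^2H_s(\nabla Q_s)\,\nabla^2Q_s\big)\ge0,$$
because both matrices are positive semidefinite. Integrating by parts gives $\int\langle\nabla\psi,T_s\rangle\le0$.

As $s\to0$, $\nabla H_s\to\nabla H$ uniformly, and $\nabla Q_s\to\nabla Q$ almost everywhere with a locally uniform bound. Dominated convergence completes the proof. □

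Zhang et al. (2017) bound hitting times of Langevin dynamics by integrating a descent field whose divergence is bounded above. Liu et al. (2024) derive optimization guarantees from chains that have not mixed. We apply these ideas to the field $w-T(w)$, which the algorithm cannot compute.

**Lemma 3.3.** *Let $\mu=h\pi$ be a probability law with $h$ smooth, positive and bounded. For every decomposition $R=P-Q$,*
$$\mathbb E_\mu\Gamma\le\frac n\beta+\frac{\mathrm{FI}(\mu)}{2\beta^2}.$$

*Proof.* Put $d(w)=w-T(w)$. For almost every $w$, the gradient of $f_w$ at $w$ is $\nabla f(w)$. Strong convexity of $f_w$ then gives
$$\Gamma+\tfrac12\|d\|^2\le\langle\nabla f,d\rangle. \tag{2}$$

The Lebesgue density $p$ of $\mu$ is locally Lipschitz, and $\beta\nabla f=\nabla\log h-\nabla\log p$ almost everywhere. For a compactly supported Lipschitz cutoff $0\le\chi\le1$,
$$\beta\!\int\!\chi\langle\nabla f,d\rangle p=\int\!\chi\langle\nabla\log h,d\rangle p-\int\!\langle\nabla(\chi p),d\rangle+\int\!\langle\nabla\chi,d\rangle p .$$

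The first term is at most $\mathrm{FI}(\mu)/(2\beta)+\frac\beta2\int\chi\|d\|^2p$. The second, with its sign, equals $n\int\chi p+\int\langle\nabla(\chi p),T\rangle$. This is at most $n$ by Lemma 3.2. Using (2) and cancelling the terms in $\|d\|^2$,
$$\beta\int\chi\Gamma p\le n+\frac{\mathrm{FI}(\mu)}{2\beta}+\operatorname{Lip}(\chi)\,\mathbb E_\mu\|d\|.$$
The last expectation is finite by (1). Now let $\chi\uparrow1$ with $\operatorname{Lip}(\chi)\to0$. □

**Theorem 3.1.** *Let $R$ be $G$-Lipschitz and $\kappa\ge2$. Algorithm 1 uses $O(n\kappa^2\log(n\kappa))$ values of $R$ in expectation. Its output $\hat w$ satisfies*
$$\mathbb E\,\Gamma(\hat w)\le\epsilon$$
*for each pair of finite convex functions with $R=P-Q$, and each measurable choice of $q$.*

*Proof.* We first bound $h_0$. Let $\gamma=\mathcal N(0,I/\beta)$ and $Z=\mathbb E_\gamma e^{-\beta R}$. We have $|R(w)|\le\|w\|\le1+\|w\|^2/4$ and $\mathbb E_\gamma e^{\beta\|w\|^2/4}=2^{n/2}$. Hence $Z\le2^{n/2}e^\beta$, and since $\beta\ge4n$,
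$$h_0(w)=2^{n/2}Z\,e^{\beta R(w)-\beta\|w\|^2/2}\le B:=2^{n/2}Ze^{\beta/2}\le e^{2\beta}.$$

Thus $\mathrm{KL}(\mu_0\|\pi)\le2\beta$, and Lemma 3.1 gives $\sum_{t=1}^J\mathrm{FI}(\mu_t)\le4\beta^3\ell$. By Lemma 3.3, a uniformly chosen iterate of the ideal chain has expected gap at most
$$n/\beta+2\beta\ell/J\le\epsilon/2 .$$

Next we account for the truncation in line 4. If $\|w\|\ge5$, then $\|w\|\le\|w\|^2/4-5/4$. Since $h_t\le B$,
$$\mu_t(\|w\|>5)\le2^{n/2}e^{\beta/2}\,\mathbb E_\gamma\big[e^{\beta\|w\|};\|w\|>5\big]\le2^ne^{-3\beta/4}\le e^{-\beta/2}.$$
As $\Gamma(0)\le1/2$, truncation adds at most $\frac12e^{-\beta/2}\le1/\beta\le\epsilon/4$. By (1), it also ensures that $\Gamma(\hat w)\le18$ always.

It remains to compare Algorithm 2 with the ideal step. Weighting a trial by $e^{D-1}$ gives a measure on $u$ that is proportional to $\Pi(\cdot\mid y)$. Its mass is $\mathbb Ee^{D-1}\ge1/e$. Capping the weight at 1 removes mass $\eta=\mathbb E(e^{D-1}-1)_+$.

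The variable $D$ is a centered $\sqrt{2/\ell}$-Lipschitz function of a standard Gaussian vector. Gaussian concentration gives $\mathbb Ee^{sD}\le e^{s^2/\ell}$. With $s=\ell/2\ge1$, we get $\eta\le\mathbb Ee^{s(D-1)}\le e^{-\ell/4}$.

A trial therefore succeeds with probability at least $1/e-\eta\ge1/3$, so the expected number of evaluations is at most $6J$. Each returned point is within $e\eta$ of the ideal one in total variation. The resulting error in $\mathbb E\Gamma(\hat w)$ is at most $18Je^{1-\ell/4}$. This is below $\epsilon/4$, because $J\le33n\ell/\epsilon^2$, $\ \ell\le3e^{\ell/8}$ and $e^{\ell/8}=(30n/\epsilon)^3$. □

The theorem does not involve the number of alignments or the Lipschitz constants of $P$ and $Q$. It also contains two familiar guarantees. If $R+\frac\alpha2\|\cdot\|^2$ is convex, the choice $Q=\frac\alpha2\|\cdot\|^2$ makes $\Gamma$ the gap between $f$ and its Moreau envelope. If $\frac\alpha2\|\cdot\|^2-R$ is convex, the choice $P=\frac\alpha2\|\cdot\|^2$ gives $\Gamma=\|\nabla f\|^2/(2(\lambda+\alpha))$ almost everywhere. The algorithm does not need to know $\alpha$ in either case.

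## 4. Lower Bounds

An *instance* is a pair $P\ge Q$ as in Section 2.2, with $P$, $Q$ and $R$ all $G$-Lipschitz. The bounds hold whichever optimal path is used for $q(w)$. We count the output of a method as its last query.

We build instances with $\lambda=1$. By rescaling, a gap $g$ with Lipschitz constant $G_0$ becomes a gap $gG^2/(G_0^2\lambda)$ for any given $G$ and $\lambda$. The constants $c,C>0$ are absolute. We use the standard bound
$$\Pr\big(|\langle v,a\rangle|>s\|a\|\big)\le2e^{-bs^2/2} \tag{3}$$
for a fixed vector $a$ and a uniform unit vector $v\in\mathbb R^b$. We write $\nu$ for a polyhedral norm with $\frac12\|\cdot\|\le\nu\le\|\cdot\|$.

### Deterministic Methods

We first hide the exact minimizer of a function of one variable. This device is due to Kornowski and Shamir (2022). We prove the version that we need.

**Lemma 4.1.** *For each $m$ there are $\tau\in(0,1)$ and a random convex piecewise linear function $\varphi\ge0$ on $\mathbb R$ with the following properties. Its slopes have absolute value in $[1,2]$, and its minimizer satisfies $|\theta|\le1/800$. For any method making $m$ local queries to $\varphi$, with probability at least $0.99$ all queries are farther than $\tau$ from $\theta$.*

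*Proof.* Let $\gamma=1/(1600m^2)$ and $\theta_t=-\sum_{i=1}^t\gamma^iU_i$, with the $U_i$ independent and uniform on $[0,1]$. Put
$$\varphi_t(s)=-2s+\max_{1\le i\le t}\,(4-i/m)(s-\theta_i)_+,\qquad\varphi=\varphi_m,\qquad\theta=\theta_m.$$
For $i>t$ we have $0\le\theta_t-\theta_i\le2\gamma^{t+1}$. So term $i$ vanishes when $s<\theta_t-8m\gamma^{t+1}$, and it is smaller than term $t$ when $s>\theta_t+8m\gamma^{t+1}$. On these two open half-lines, $\varphi=\varphi_t$.

Simulate the method, answering its $t$-th query $s_t$ with $\varphi_t$. Then $s_t$ is independent of $U_t$, so $\Pr(|s_t-\theta_t|\le8m\gamma^{t+1})\le16m\gamma$. With probability at least $0.99$ this happens for no $t$. In that case the simulation is the true run, and $|s_t-\theta|>\tau:=\gamma^{m+1}$ for all $t$. □

The next construction attaches a hidden direction to each alignment. That direction enters both Viterbi scores, so it cancels from every answer. As in Kornowski (2026), near-orthogonality is what permits exponentially many queries.

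**Theorem 4.1.** *Let $n\ge C$. For every deterministic black-box method making at most $e^{cn}$ queries, there is an instance on which every query has $\Gamma\ge G^2/(40000\lambda)$. Moreover, all the answers are cutting planes of a single convex function.*

*Proof.* Write $w=(s,w')\in\mathbb R\times\mathbb R^{n-1}$ and $\bar w=(\theta,0)$. The function
$$R_0(w)=\varphi(s)+\|w'\|+\tfrac12\sqrt{1+\|w\|^2}$$
is strictly convex, 3-Lipschitz and at least $1/2$. It satisfies $R_0(w)\ge R_0(\bar w)+\frac12\|w-\bar w\|$.

At each query $w_t$, answer as if the risk were locally the cutting plane $c_t(w)=R_0(w_t)+\langle a_t,w-w_t\rangle$. Here $a_t$ is the subgradient of $R_0$ of least norm. By Lemma 4.1 we can fix $\varphi$ so that no query equals $\bar w$. Let $w_1,\dots,w_m$ be the distinct queries, and put $u_t=(w_t-\bar w)/\|w_t-\bar w\|$. Convexity gives $c_t(\bar w)\le R_0(\bar w)$, and hence $\langle a_t,u_t\rangle\ge1/2$.

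Let $\eta=10^{-4}$. For suitable $c$ and $C$ we have $6m^2e^{-n\eta^2/18}<1$. By (3), there are unit vectors $v_1,\dots,v_m$ with
$$|\langle v_j,u_t\rangle|,\ |\langle v_j,a_t\rangle|,\ |\langle v_j,v_i\rangle|\le\eta\qquad\text{for all }j,\ t\text{ and }i\ne j.$$
Ties have probability zero, so we may also assume that $\langle u_j+v_j,u_t\rangle$ has a unique maximizer $j(t)$ for each $t$. Comparing with $j=t$ gives $\langle u_{j(t)},u_t\rangle\ge1-2\eta$. Thus $\|u_{j(t)}-u_t\|\le0.02$ and
$$\langle a_t,u_{j(t)}\rangle\ge0.44. \tag{4}$$

With $S_j(w)=\langle u_j+v_j,w-\bar w\rangle$, define
$$Q=\max_jS_j,\qquad P=\max\Big(Q,\ \max_i\,(S_{j(i)}+c_i)\Big).$$
The functions $P,Q,R$ are 7-Lipschitz. By strict convexity, $c_i(w_t)<c_t(w_t)$ for $i\ne t$, and $c_t(w_t)>0$. So near $w_t$ we have $Q=S_{j(t)}$ and $P=S_{j(t)}+c_t$. Hence $R=c_t$ there, and the answers were truthful.

Fix $t$, and let $j=j(t)$ and $e=v_j-u_j/6$. We have $f_{w_t}=\frac12\|\cdot\|^2+P-S_j$. For $j'\ne j$, the slope of $S_{j'}-S_j$ along $e$ is at most $-\frac23+5\eta$. The slope of $S_{j(i)}+c_i-S_j$ along $e$ is therefore at most

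- $\eta-0.44/6$ if $j(i)=j$, by (4);
- $-\frac23+\frac12+6\eta$ if $j(i)\ne j$, since $\|a_i\|\le3$.

Both numbers are below $-1/14$. Let $w^*=\bar w+e/28$, so that $\|w^*\|\le1/20$. At $w^*$ each of these pieces is at most $R_0(\bar w)-1/392$, and so is $Q-S_j$, which vanishes there. Consequently
$$f_{w_t}(w^*)\le\tfrac1{800}+R_0(\bar w)-\tfrac1{392}\le f(w_t)-\tfrac1{800}.$$
Rescaling with $G_0=7$ gives the claim. □

A grid search with $(1+4\kappa)^n$ values finds a global $\epsilon$-minimizer, which has $\Gamma\le\epsilon$. The deterministic complexity is thus $2^{\Theta(n)}$ for each fixed $\kappa>40000$.

The theorem applies to the method of Do and Artières (2009), started at the origin, once $n$ is a large enough multiple of $\log\kappa$. On this instance no cutting plane is ever in conflict, and their approximation gap falls below $\epsilon$. One realignment still gains $\Omega(G^2/\lambda)$.

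### Randomized Methods

Against a randomized method we use a chain that reveals one random direction per query, as in Carmon et al. (2020). Ours is built from a binary counter, so that its Lipschitz constant stays small.

Fix $1\le k\le L$, and put $M=\sum_{i=1}^k\binom Li$, $\ \delta=3^{-L}/2$ and $K=4\sqrt k$. List the subsets of $\{1,\dots,L\}$ of size at most $k$ as $A_0=\emptyset,A_1,\dots,A_M$, by increasing $\sum_{i\in A}2^i$. For $j\ge1$, the *rank* of $j$ is $\operatorname{rk}j=\min A_j$. Its *parent* $p(j)<j$ is the index of $A_j\setminus\{\operatorname{rk}j\}$.

Let $r_j=(3^{\operatorname{rk}j}-1)\delta\in[2\delta,\frac12]$, and let $\mathcal B=\prod_j[-r_j,r_j]\subset\mathbb R^M$. Define
$$D_0=0,\qquad D_j(x)=D_{p(j)}(x)+2|x_j|-\delta,\qquad Q_0(x)=\max_{1\le j\le M}\big(D_{j-1}(x)+|x_j|\big).$$
The affine pieces of $Q_0$ have slopes of norm at most $\sqrt{4k+1}\le K-1$.

**Lemma 4.2.** *Let $1\le t<M$, and suppose $|x_j|<\delta/4$ for all $j\ge t$. Then the maximum defining $Q_0(x)$ is attained only at indices $j\le t$. Moreover, for the slope $q$ of any piece active at $x$, there is a unit vector $d$ with*
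$$\omega-\langle q,d\rangle+\langle x,d\rangle\le-\tfrac12,\qquad\text{where }\ \omega=\tfrac K\delta\big(\operatorname{dist}(x+\delta d,\mathcal B)-\operatorname{dist}(x,\mathcal B)\big).$$

*Proof.* Let $j>t$, and follow parents from $j-1$ to the first index $i<t$. There is at least one step, and each contributes less than $-\delta/2$ to $D_{j-1}-D_i$. So term $j$ is less than $D_i$, which is at most term $i+1$. This proves the first claim.

If $\operatorname{dist}(x,\mathcal B)\ge\delta$, let $d$ point toward the projection of $x$ on $\mathcal B$. Then $\omega=-K$ and $\langle x,d\rangle\le0$, which suffices.

Otherwise $|x_i|\le3^{\operatorname{rk}i}\delta$ for all $i$. Let $j<M$ be the term containing the active piece. The ordering implies that $A_{j-1}$ consists of $A_{p(j)}$ and some elements smaller than $\operatorname{rk}j$. So the parent path from $j-1$ reaches $p(j)$ through distinct ranks below $\operatorname{rk}j$. Comparing terms $j$ and $j+1$ now gives
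$$|x_j|\le\delta+D_{j-1}-D_{p(j)}\le\delta+2\delta\sum_{1\le a<\operatorname{rk}j}3^a=r_j-\delta .$$
Let $d$ be the $j$-th basis vector multiplied by $q_j=\pm1$. Then $\omega=0$, $\ \langle q,d\rangle=1$ and $\langle x,d\rangle\le1/2$. □

The lemma gives descent only over the tiny distance $\delta$. Hidden directions that cancel from the risk turn it into a large realignment gap.

**Theorem 4.2.** *Let $1\le k\le L$ and $n\ge C2^{8L}$. For every randomized black-box method making fewer than $\sum_{i=1}^k\binom Li$ queries, there is an instance on which, with probability at least $0.9$, every query has $\Gamma\ge G^2/(Ck\lambda)$.*

*Proof.* **The instance.** Put $\Lambda=3K$, $\ \rho=101\Lambda$ and $\vartheta=\delta/(100K)$. Let
$$P_0(x)=K\max_{a\in\mathcal A}\sum_ja_j(|x_j|-r_j)_+ ,$$
where $\mathcal A$ is a finite set of non-negative unit vectors. We take it so fine that $P_0$ is within $\vartheta$ of $K\operatorname{dist}(\cdot,\mathcal B)$ for $\|x\|\le\rho+1$.

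Let $\mathcal Z$ be a $\vartheta$-net inside the ball of radius $\rho$ in $\mathbb R^M$, with $|\mathcal Z|\le(3\rho/\vartheta)^M$. For $z\in\mathcal Z$, let $P_z$ be the maximum of those pieces of $P_0$ that are active somewhere within $3\vartheta$ of $z$. Then $P_z\le P_0$, with equality within $3\vartheta$ of $z$.

Split the coordinates of $\mathbb R^n$ into $M$ blocks of size $b=\lfloor n/(2M)\rfloor$ and a last block of size at least $n/2$. Draw independent uniform unit vectors: $u_j$ in block $j$, and $v_z$ in the last block for each $z\in\mathcal Z$. Writing $x_j=\langle u_j,w\rangle$, define
$$S_z(w)=\tfrac K\rho\big(\langle z,x\rangle-\tfrac12\|z\|^2\big)+K\langle v_z,w\rangle,\qquad W(w)=6\Lambda(\nu(w)-10\Lambda),$$
$$Q=Q_0(x)+\max_zS_z,\qquad \tilde P=40\Lambda^2+\max_z\big(S_z+P_z(x)\big),\qquad P=\max(\tilde P,\,Q+W).$$
The term $W$ handles distant queries, as in Diakonikolas and Guzmán (2020). The functions $Q$ and $\tilde P$ are $\Lambda$-Lipschitz, $P$ is $7\Lambda$-Lipschitz, and $R$ is $8\Lambda$-Lipschitz.

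Call $w$ *quiet* if $\|w\|<\rho$ and $|\langle v_z,w\rangle|<\vartheta^2/\rho$ for all $z$. This is an open condition. At a quiet point, compare a maximizer $z$ of $S_z$ with the net point nearest to $x$. This gives $\|x-z\|^2\le5\vartheta^2$, so $P_z(x)=P_0(x)$ and
$$\tilde P-Q=40\Lambda^2+P_0(x)-Q_0(x). \tag{5}$$
The origin is quiet, so $|\tilde P-Q-40\Lambda^2|\le2\Lambda\|w\|$ everywhere. It follows that $P\ge Q$, that $P=\tilde P$ for $\|w\|\le10\Lambda$, and that $R=W$ for $\|w\|>100\Lambda$.

**What the method sees.** Simulate the method, answering its $t$-th query $w_t$ with
$$R_t=\max\big(40\Lambda^2+(P_0-Q_0)(x_1,\dots,x_t,0,\dots,0),\ W\big).$$
Then $w_t$ is independent of $u_t,\dots,u_M$ and of all the $v_z$. Consider the event that both of the following hold:

- every $w_t$ with $\|w_t\|<\rho$ is quiet and has $|\langle u_j,w_t\rangle|<\delta/4$ for all $j\ge t$;
- $\langle v_z,v_{z'}\rangle\le1/2$ for all $z\ne z'$.

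By (3), this event fails with probability at most
$$2M^2e^{-b\delta^2/(32\rho^2)}+2M|\mathcal Z|e^{-n\vartheta^4/(4\rho^4)}+2|\mathcal Z|^2e^{-n/16}.$$
We have $M<2^L$, $\ \rho/\vartheta=O(L3^L)$ and $\ln|\mathcal Z|=O(L2^L)$. So the bound is below $0.1$ once $n$ is a large multiple of $L^5162^L$, which $n\ge C2^{8L}$ ensures.

On the event, $R=R_t$ near $w_t$. For $\|w_t\|<\rho$ this follows from (5), Lemma 4.2 and $r_j\ge2\delta$. For larger $\|w_t\|$ both functions equal $W$. The simulation is therefore the true run.

**The gap.** Assume the event, and let $w$ be a query. If $\|w\|\ge9\Lambda$, a unit step toward the origin lowers the regularizer by at least $9\Lambda-\frac12$. It changes the rest of $f_w$ by at most $8\Lambda$, so $\Gamma(w)\ge1$.

Otherwise $P=\tilde P$ within distance 1 of $w$. The chosen piece of $Q$ is the sum of a maximal $S_z$ and an active piece of $Q_0$, with slope $q$. Take $d$ and $\omega$ from Lemma 4.2, and let $e=\sum_jd_ju_j+8v_z$. We claim that every affine piece of $\tilde P-S_z$ has slope at most $\omega+0.14$ along $e$.

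A piece with index $z'\ne z$ has slope at most $2K-4K+K=-K\le\omega$. A piece with index $z$ is, up to a constant, a piece of $P_0$ active at some $x'$ with $\|x'-x\|\le6\vartheta$. Its slope is at most
$$\frac{P_0(x'+\delta d)-P_0(x')}\delta\le\omega+\frac{12K\vartheta+2\vartheta}\delta\le\omega+0.14 .$$

Since $8|\langle v_z,w\rangle|<0.01$ and $\|e\|^2=65$, the step $\zeta=1/200$ gives
$$f_w(w+\zeta e)-f(w)\le\zeta\big(\omega-\langle q,d\rangle+\langle x,d\rangle+0.15\big)+\tfrac{65}2\zeta^2\le-\tfrac1{1200}.$$
Rescale with $G_0=96\sqrt k$, and fix the random vectors by averaging. □

Take $L$ as large as allowed and $k=L$. Then $\Omega(n^{1/8})$ queries are needed at some $\kappa=O(\log n)$, where separate access needs only $O(\log^2n)$. Taking $k$ fixed gives a lower bound of $\Omega(\log^kn)$ at a constant $\kappa=O(k)$.

### Two Rounds of Realignment

Lemma 3.2 rests on the trace of a product of two positive semidefinite matrices. For $T\circ T$ there would be four factors, and such a trace can be negative. The guarantee itself also fails at that point. To show this, we write the hidden cone construction of Kornowski and Shamir (2022) as a difference of convex functions.

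**Theorem 4.3.** *Let $n\ge C$. For every randomized black-box method making at most $e^{cn}$ queries, there is an instance on which, with probability at least $0.9$, every query $w$ has $\Gamma(T(w))\ge G^2/(512\lambda)$.*

*Proof.* Take $\varphi,\theta,\tau$ from Lemma 4.1, and an independent uniform unit vector $v\in\mathbb R^{n-1}$. With $w=(s,w')$ and $\bar w=(\theta,0)$, put
$$V=\varphi(s)-\varphi(\theta)+2\nu(w'),\qquad Q=\max(V,\ 7\langle v,w'\rangle+\tau),$$
$$\tilde P=3V+2\varphi(\theta)+5,\qquad P=\max(\tilde P,Q).$$
The functions $P,Q,R$ are 16-Lipschitz.

Simulate the method on $\tilde P-V=2\varphi(s)+4\nu(w')+5$, which does not involve $v$. By Lemma 4.1 and (3), with probability at least $0.9$ all queries satisfy $|s-\theta|>\tau$ and $7\langle v,w'\rangle\le\|w'\|$. Near such a query, $Q=V$ and $P=\tilde P$. So the simulation is the true run.

At such a query, $q(w)\in[-2,2]\times2\partial\nu(0)$. Near $\bar w$ we have $P=\tilde P$, so $\partial P(\bar w)\supseteq[-3,3]\times6\partial\nu(0)$. This set contains $q(w)-\bar w$, which means that $T(w)=\bar w$.

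At $\bar w$, the only active piece of $Q$ is $7\langle v,w'\rangle+\tau$. At $\bar w+(0,v)$ we have $\tilde P\ge8>Q$, so $P=\tilde P$ there too. Moving to that point raises $P$ by at most 6, the regularizer by $1/2$, and the subtracted piece by 7. Hence $\Gamma(\bar w)\ge1/2$. Rescale with $G_0=16$, and fix $\varphi$ and $v$ by averaging. □

## 5. Conclusion

An optimizer that sees only the large margin risk can produce, with polynomially many queries, a model that one realignment barely improves. It must use randomness, and it must pay a polynomial factor in the number of parameters. Neither is needed when the two Viterbi scores are kept apart.

These are worst-case query bounds, and we have not tried to make the constants practical. The exact exponent of $n$ for randomized methods remains open. Up to factors polynomial in $\kappa$ and $\log n$, it lies between $1/8$ and $1$.
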